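\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eL}{\varepsilon L_{\mathrm{len}}}
\newcommand{\eLlen}{\varepsilon\mathcal{L}_{\mathrm{len}}}

\title{A Short Proof of the Non-Learnability of Erasing Equal-Length
Relational Pattern Languages over Binary Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an erasing equal-length relational pattern, the occurrences of a variable
stand for arbitrary strings of one common length, which may be zero. Mousawi
and Zilles recently proved that the languages of such patterns over a binary
alphabet cannot be learned in the limit from positive data. Their proof
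analyzes an infinite chain of languages by means of the associated submonoids
of $\mathbb{N}^4$. We prove the same theorem, for the same target language,
with neither the chain nor the monoids. We turn a finite sample into a pattern
with one variable per word, and we exhibit a word of the target language that
is too long to be generated by this pattern. The argument covers the subclass
of patterns with exactly three variable blocks. Applied to a second target, it
shows that learning remains impossible when the terminals of a pattern must
alternate, which answers a question of Mousawi and Zilles.
\end{abstract}

\section{Introduction}

Angluin's pattern languages~\cite{Angluin80patterns} are a standard test case
for Gold's model of learning in the limit from positive data~\cite{Gold67}. A
pattern consists of terminals and variables, and it generates words through
substitution of strings for the variables. If these strings must be non-empty,
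the resulting class of languages is learnable~\cite{Angluin80patterns}. For the
erasing variant~\cite{Shinohara82}, which permits the empty string, Reidenbach
proved non-learnability over alphabets of two, three and four
letters~\cite{Reidenbach06,Reidenbach08}.

Geilke and Zilles~\cite{GeilkeZ11} introduced relational patterns, in which the
substituted strings are tied together by a relation that need not be equality.
Here we consider the relation of having equal length~\cite{HolteMZ22} and the
class $\eLlen$ of erasing languages that it defines. Mousawi and Zilles showed
that $\eLlen$ is learnable over three or more letters~\cite{MousawiZ25}, and
later that it is not learnable over two~\cite[Theorem~11]{MousawiZ26}. For the
negative result they proved that the language $L$ of the pattern
$x_1\,aa\,x_1x_2x_2\,b\,x_3$ has no \emph{telltale}: each finite subset of $L$
lies in a proper sublanguage of $L$ that belongs to $\eLlen$.

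Their proof approximates $L$ by explicit languages $L_0,L_1,\dots$ and has four
lemmas. The first describes the monoids of gap lengths of all these languages
by inequalities and congruences. The next two show that the $L_t$ form a chain
with union $L$. The last shows that the chain is strict, by tabulating the ways
of cutting a certain word and testing each against the monoids.

We let the finite subset itself supply the pattern $q$ of the sublanguage. Both
required inclusions then hold by construction, and the language of $q$ never has
to be determined. To see that it is a proper sublanguage, we use a word of $L$
that has only one admissible cut. This cut forces each variable of $q$ to stand
for at most one letter, which is impossible if the word is longer than $q$. Our
contributions are the following.
\begin{itemize}
\item We give a short proof that $L$ has no telltale, and hence that $\eLlen$
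is not learnable over a binary alphabet, even by a non-computable learner. As
in~\cite{MousawiZ26}, patterns with exactly three variable blocks suffice
(Section~\ref{sec:binary}).
\item By the same argument, the patterns whose terminals spell $bab$ generate a
non-learnable class. This settles the question posed at the end
of~\cite[Section~3]{MousawiZ26} (Section~\ref{sec:alternating}). The proof of
the main theorem does not depend on this application.
\end{itemize}

Several ingredients come from earlier work. The target $L$ and the way of
recutting a word in Lemma~\ref{lem:recut} are due to Mousawi and
Zilles~\cite[proof of Lemma~8]{MousawiZ26}. The words in
Lemma~\ref{lem:unique} are their separating words with the first letter changed
from $a$ to $b$; this change is what makes the cut unique. The idea of
assembling a pattern from suitably refactorized sample words, with separate
variables for each word, is Reidenbach's~\cite{Reidenbach06}, and it was
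adapted to the reversal relation in~\cite{MousawiZ25}. What we add is that,
under the equal-length relation, this construction and a unique cut reduce the
theorem to a comparison of two lengths.

\section{Preliminaries}

\subsection{Patterns under the Equal-Length Relation}

We fix the alphabet $\Sigma=\{a,b\}$ of \emph{terminals} and a disjoint set
$X=\{x_1,x_2,\dots\}$ of \emph{variables}. The empty string is $\varepsilon$,
the length of a string $w$ is $|w|$, and positions are counted from~$1$.

A \emph{pattern} is a non-empty finite string $p$ over $\Sigma\cup X$. Its
\emph{variable blocks} are its maximal non-empty substrings of variables, and
its \emph{terminal word} is what remains when all variables are deleted. A
\emph{substitution} assigns a length $\ell_i\ge0$ to each variable $x_i$ and
replaces every occurrence of $x_i$ by some word in $\Sigma^{\ell_i}$. Different
occurrences may receive different words. We write $\eL(p)$ for the set of words
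obtained from $p$ in this way, and $\eLlen$ for the class of all languages
$\eL(p)$. Renaming variables does not affect $\eL(p)$, so we do not insist that
they be numbered consecutively.

\subsection{Learning from Positive Data and Telltales}

A \emph{text} for a language $L$ is an infinite sequence listing exactly the
words of $L$, with repetitions allowed. A \emph{learner} is any function,
computable or not, from finite sequences of words to indices in a fixed
numbering of languages. It \emph{learns a class $\mathcal{L}$ in the limit from
positive data} if, for every $L\in\mathcal{L}$ and every text for $L$, its
values on the initial segments of the text are eventually equal to one index
of~$L$.

A finite set $T\subseteq L$ is a \emph{telltale} of $L$ in $\mathcal{L}$ if
$T\subseteq L'\subseteq L$ and $L'\in\mathcal{L}$ together imply $L'=L$. The
only external result we need is the following classical one, which is also used
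in~\cite{MousawiZ26}. It applies to every subclass of $\eLlen$.

\begin{theorem}[\cite{Angluin80telltales,BlumBlum75}; see also~\cite{OSW86}]
\label{thm:angluin}
Let $\mathcal{L}$ be a class of non-empty decidable languages. If some member of
$\mathcal{L}$ has no telltale in $\mathcal{L}$, then no learner, computable or
not, learns $\mathcal{L}$ in the limit from positive data.
\end{theorem}

\section{Non-Learnability over Two Letters}
\label{sec:binary}

Following Mousawi and Zilles~\cite{MousawiZ26}, we take as our target
\[
  L=\eL(x_1\,aa\,x_1x_2x_2\,b\,x_3).
\]
Call a factorization $w=u\,aa\,v\,b\,z$ with $u,v,z\in\Sigma^*$ an
\emph{admissible split} of $w$ if $|v|-|u|$ is even and non-negative. A word
lies in $L$ exactly when it has an admissible split: the lengths assigned to
$x_1,x_2,x_3$ are $|u|$, $(|v|-|u|)/2$ and $|z|$.

We need two facts about words. The first one will be applied to the sample.

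\begin{lemma}\label{lem:recut}
Every $w\in L$ has an admissible split with $u\ne\varepsilon$ or
$v=\varepsilon$.
\end{lemma}

\begin{proof}
An admissible split without this property has the form $w=aa\,cv'\,b\,z$ with
$c\in\Sigma$ and $|v'|$ odd. If $c=a$, replace it by
$a\cdot aa\cdot v'\cdot b\cdot z$. If $c=b$, replace it by
$\varepsilon\cdot aa\cdot\varepsilon\cdot b\cdot v'bz$.
\end{proof}

The second one provides the word that the pattern built from the sample will
miss.

\begin{lemma}\label{lem:unique}
For every $n\ge0$, the word $w_n=b\cdot aa\cdot(ba)^nb\cdot b$ has exactly one
admissible split, and in it $|uz|=1$.
\end{lemma}

\begin{proof}
The displayed split is admissible. In any admissible split we have $u=b$,
because $aa$ occurs only once in $w_n$. Hence $vbz=(ba)^nbb$ with $|v|$ odd. The
only $b$ at an even position of $(ba)^nbb$ is the last letter, so
$z=\varepsilon$.
\end{proof}

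The main theorem now follows directly.

\begin{theorem}[{\cite[Theorem~11]{MousawiZ26}}]\label{thm:main}
Over $\Sigma=\{a,b\}$, no finite set is a telltale of $L$ in $\eLlen$. Hence no
learner, computable or not, learns $\eLlen$ in the limit from positive data.
\end{theorem}

\begin{proof}
Let $T=\{s_1,\dots,s_k\}\subseteq L$. Choose splits $s_i=u_i\,aa\,v_i\,b\,z_i$
as in Lemma~\ref{lem:recut}, and put
\[
  q=x_1^{|u_1|}\cdots x_k^{|u_k|}\;aa\;
    x_1^{|v_1|}\cdots x_k^{|v_k|}\;b\;
    x_1^{|z_1|}\cdots x_k^{|z_k|}.
\]
We obtain $s_i$ from $q$ by assigning length $1$ to $x_i$ and length $0$ to all
other variables, so $T\subseteq\eL(q)$. Any substitution, with lengths
$\ell_1,\dots,\ell_k$, turns $q$ into a split $u\,aa\,v\,b\,z$ with
\[
  |v|-|u|=\sum\nolimits_i\ell_i\,(|v_i|-|u_i|).
\]
This split is admissible, so $\eL(q)\subseteq L$.

Let $n=|q|$, and suppose that some substitution turns $q$ into the word
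$w_n\in L$. By Lemma~\ref{lem:unique}, the resulting split has $|uz|=1$. By the
choice of the splits of the $s_i$, every variable of $q$ occurs before $aa$ or
after $b$. Thus every variable of $q$ is assigned length at most $1$, which
gives $|w_n|\le|q|=n$. But $|w_n|=2n+5$.

Therefore $T\subseteq\eL(q)\subsetneq L$, and $T$ is not a telltale.
Theorem~\ref{thm:angluin} gives the second assertion.
\end{proof}

\begin{example}
For $T=\{aaaaaab,\ aabab\}$ we may choose the splits
$a\cdot aa\cdot aaa\cdot b\cdot\varepsilon$ and
$\varepsilon\cdot aa\cdot\varepsilon\cdot b\cdot ab$. They give
$q=x_1\,aa\,x_1^3\,b\,x_2^2$. This pattern of length $9$ generates both words of
$T$, but not $w_9$.
\end{example}

The strengthening in~\cite[Corollary~12]{MousawiZ26} takes one additional sample
word.

\begin{corollary}\label{cor:three}
Over $\Sigma=\{a,b\}$, the language $L$ has no telltale in the class of
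languages of patterns with exactly three variable blocks. Hence no learner
learns this class in the limit from positive data.
\end{corollary}

\begin{proof}
The language $L$ belongs to this class. In the proof of Theorem~\ref{thm:main},
first add the word $baabba\in L$ to $T$. Its only admissible split is
$b\cdot aa\cdot b\cdot b\cdot a$, so $q$ has exactly three variable blocks.
\end{proof}

\section{Non-Learnability with Alternating Terminal Words}
\label{sec:alternating}

Lemma~\ref{lem:recut} makes use of the two equal adjacent terminals in $aab$.
Mousawi and Zilles~\cite[Section~3]{MousawiZ26} asked whether learning becomes
possible once the factors $aa$ and $bb$ are forbidden in the terminal word.
Since our argument needs no description of the sublanguages, it carries over to
a larger target pattern, which gives a negative answer. Let
\[
  K=\eL\bigl(x_1^3\;b\;x_2x_3^2\;a\;x_1x_3^2x_4^4x_5^2\;b\;x_5^2x_6^2\bigr).
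\]

\begin{theorem}\label{thm:alternating}
Over $\Sigma=\{a,b\}$, the language $K$ has no telltale in the class of
languages of patterns with terminal word $bab$. Hence no learner learns this
class, or any class containing it, in the limit from positive data.
\end{theorem}

In this section a \emph{split} is a factorization $w=t\,b\,u\,a\,v\,b\,z$, which
we write as $(t,u,v,z)$. It is \emph{admissible} if its \emph{vector}
$(|t|,|u|,|v|,|z|)$ is a non-negative integer combination of
\begin{align*}
 g_1&=(3,0,1,0), & g_2&=(0,1,0,0), & g_3&=(0,2,2,0),\\
 g_4&=(0,0,4,0), & g_5&=(0,0,2,2), & g_6&=(0,0,0,2).
\end{align*}
Here $g_i$ counts the occurrences of $x_i$ in the four variable blocks, so $K$
consists of the words that have an admissible split. The next two lemmas
correspond to Lemmas~\ref{lem:recut} and~\ref{lem:unique}.

\begin{lemma}\label{lem:recut2}
Every $w\in K$ has an admissible split with $tuz\ne\varepsilon$ or
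$v=\varepsilon$.
\end{lemma}

\begin{proof}
An admissible split without this property has vector $mg_4$ for some $m\ge1$.
Then $w=ba\,c_1c_2c_3\,v'\,b$ with $c_1,c_2,c_3\in\Sigma$ and $|v'|=4m-3$. At
least one of the following cases applies.
\begin{itemize}
\item If $c_2=a$, use the split $(\varepsilon,\,ac_1,\,c_3v',\,\varepsilon)$,
with vector $g_3+(m-1)g_4$.
\item If $c_3=b$, use the split $(\varepsilon,\,\varepsilon,\,c_1c_2,\,v'b)$,
with vector $g_5+(2m-2)g_6$.
\item If $c_2c_3=ba$, use the split $(bac_1,\,\varepsilon,\,v',\,\varepsilon)$,
with vector $g_1+(m-1)g_4$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:unique2}
For every $n\ge0$, the word $w'_n=baa\,(ab)^{2n}\,b$ has exactly one admissible
split, and in it $|tuz|=1$.
\end{lemma}

\begin{proof}
The split $(\varepsilon,a,(ab)^{2n},\varepsilon)$ has vector $g_2+ng_4$ and is
thus admissible. Let $(t,u,v,z)$ be any admissible split. Inspection of
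$g_1,\dots,g_6$ shows that $|z|$ and $|t|+|v|$ are even. The word $w'_n$ has
length $4n+4$. Its only $b$ at an even position is its last letter, and its only
$a$ at an odd position is its third letter.

The last terminal $b$ of the split is at the even position $4n+4-|z|$, so
$z=\varepsilon$. The first terminal $b$ must then be at an odd position. Hence
$|t|$ is even, and so is $|v|$. The terminal $a$ is therefore at the odd
position $4n+3-|v|$, which must be $3$. Thus $tbu=ba$, that is, $t=\varepsilon$
and $u=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alternating}]
Let $T=\{s_1,\dots,s_k\}\subseteq K$, and choose a split $(t_i,u_i,v_i,z_i)$ of
each $s_i$ as in Lemma~\ref{lem:recut2}. Let
$q=\pi_0\,b\,\pi_1\,a\,\pi_2\,b\,\pi_3$, where the strings
$\pi_0,\pi_1,\pi_2,\pi_3$ over $\{x_1,\dots,x_k\}$ contain $x_i$ exactly
$|t_i|,|u_i|,|v_i|,|z_i|$ times, respectively. Assigning length $1$ to $x_i$ and
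length $0$ to the other variables shows $s_i\in\eL(q)$. Every substitution turns
$q$ into a split whose vector is a non-negative integer combination of the
vectors of the chosen splits. Such a split is admissible, so
$T\subseteq\eL(q)\subseteq K$.

Let $n=|q|$. Every variable of $q$ occurs in $\pi_0\pi_1\pi_3$. By
Lemma~\ref{lem:unique2}, a substitution turning $q$ into $w'_n$ would therefore
assign length at most $1$ to every variable of $q$, giving $4n+4\le n$. So
$w'_n\in K\setminus\eL(q)$, and $T$ is not a telltale.
Theorem~\ref{thm:angluin} gives the second assertion.
\end{proof}

\section{Conclusions}

We derived the non-learnability theorem of Mousawi and Zilles, together with its
three-block version, from two facts about single words
(Theorem~\ref{thm:main} and Corollary~\ref{cor:three}):
\begin{itemize}
\item Every word of the target language can be split so that the letters
outside the terminals, if there are any, do not all lie in one distinguished
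block.
\item For some arbitrarily long words, the only admissible split leaves just
one such letter outside that block.
\end{itemize}
The same two facts hold for a target with terminal word $bab$
(Theorem~\ref{thm:alternating}), so non-learnability does not depend on equal
adjacent terminals. That target has four variable blocks, whereas patterns with
at most two blocks form a learnable class~\cite[Theorem~13]{MousawiZ26}. We do
not know whether patterns with an alternating terminal word and three variable
blocks are learnable over a binary alphabet.

\end{document}
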